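\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\oH}{\overline{H}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\tN}{\widetilde{N}}
\newcommand{\tM}{\widetilde{M}}
\newcommand{\toP}{\overset{\mathbb{P}}{\rightarrow}}
\newcommand{\toD}{\overset{\mathcal{D}}{\rightarrow}}
\begin{document}

\begin{center}
{\Large\textbf{Optimal Gaussian approximation of a tail empirical process for randomly right-censored data}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract}\medskip

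\noindent Brahimi, Meraghni, Necir and Soltane (2018) stated a Gaussian approximation, with weight exponents $\tau<1/8$, for a tail process built on the $k$ largest observations of a censored sample. We show that the statement fails as written, because of an explicit random term, and we remove this term by a change of regularization. For the resulting process we prove a finite-sample Gaussian coupling inequality which requires no tail assumption. When the proportion of uncensored extremes has a limit in $(0,1)$, the error is of order $k^{-1/2}\log k$ without weight and $k^{\tau-1/2}$ for $0<\tau<1/2$. No centred Gaussian process does better. We also characterize the admissible monotone weights and obtain the limit law of the associated Hill-type estimator. The same coupling gives polynomial rates, on the whole half-line, for the Nelson--Aalen and Kaplan--Meier tail processes under weak and strong censoring.\medskip

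\noindent\textbf{Keywords:} Extreme value index; Hungarian construction; Random censoring; Tail empirical process; Weighted approximation.

\section{\textbf{Introduction}}

\noindent Consider a non-negative random variable (rv) $X$, censored on the right by an independent non-negative rv $Y$, and suppose that their cumulative distribution functions (cdf's) $F$ and $G$ are continuous. The data are $n$ independent copies $(Z_j,\delta_j)$ of $Z:=\min(X,Y)$ and $\delta:=\mathbf{1}\{X\le Y\}$. We write $H$ for the cdf of $Z$, $\oH:=1-H$ and $\oH^{(i)}(z):=\PP(Z>z,\delta=i)$, $i=0,1$. The heavy-tailed model consists in the regular variation conditions
\begin{equation}\label{rv}
\overline F\in\mathcal{RV}_{(-1/\gamma_1)}\quad\text{and}\quad\overline G\in\mathcal{RV}_{(-1/\gamma_2)},\qquad\gamma_1,\gamma_2>0.
\end{equation}
They imply that $\oH\in\mathcal{RV}_{(-1/\gamma)}$, where $1/\gamma:=1/\gamma_1+1/\gamma_2$, and that
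\begin{equation}\label{p}
\oH^{(1)}(z)/\oH(z)\to p\in(0,1)\quad\text{as }\oH(z)\downarrow0,
\end{equation}
with $p=\gamma/\gamma_1$ (Brahimi et al., 2015, Lemma 4.1). We set $q:=1-p$. The second-order condition $f\in2\mathcal{RV}_{(-1/\gamma,\nu)}(A)$ means that, for $x>0$ and $t\to\infty$,
\[
\frac{f(tx)/f(t)-x^{-1/\gamma}}{A(t)}\to x^{-1/\gamma}\rho_\nu(x),\qquad\rho_\nu(x):=\frac{x^{\nu/\gamma}-1}{\nu\gamma},
\]
where $\nu\le0$, $\rho_0(x):=\gamma^{-2}\log x$, and $A\to0$ is of constant sign with $|A|\in\mathcal{RV}_{(\nu/\gamma)}$.

Einmahl et al. (2008) adapted the classical estimators of the extreme value index to censored data, and Worms and Worms (2014) proposed estimators based on Kaplan--Meier integration. The Gaussian theory of Hill-type product-limit statistics and of the related tail processes was developed by Beirlant et al. (2019), Bladt and Rodionov (2023), Bladt and {\O}hlenschl{\ae}ger (2024) and Meraghni et al. (2025). Without extra damping, asymptotic normality of these statistics was obtained for $p>1/2$. In order to cover every $p$, Brahimi et al. (2018), henceforth BMNS, introduced another tail process. Their Theorem 2.1 asserts a Gaussian approximation with weights $x^{\tau/\gamma}$, $0\le\tau<1/8$, and error $\oP(1)$. It is stated on the scale of the fluctuations only under second-order conditions.

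The most advanced results we know of that cover every $p$ are recent. Necir et al. (2026) approximate a power of the Nelson--Aalen tail ratio, with weighted error $\oP(1)$, on a range that excludes a diverging number of top observations. Necir (2026b) proves weighted weak convergence of trimmed product-limit processes at deterministic thresholds, in a multivariate setting, and finds the critical power weight. Both works assume regular variation, and neither of these two theorems has a rate. For the two empirical sub-distribution functions, rates were given by Necir (2026a). Outside extreme value theory, strong approximations of product-limit processes are due to Major and Rejt\H{o} (1988) on fixed intervals and to Cs\"org\H{o} (1996) up to large order statistics.

In this paper we correct the theorem of BMNS and bring it to its optimal form, as regards both the weights and the rate. We then apply the same construction to product-limit tail processes.

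\subsection{Constructing the tail process}

Let $Z_{1:n}\le\dots\le Z_{n:n}$ be the order statistics and $\delta_{[i:n]}$ their concomitants. For $1\le k<n$ and $x\ge1$, put
\[
t_n:=Z_{n-k:n},\qquad N_n(x):=\#\{j:Z_j>xt_n\},\qquad S_i:=\sum_{j=1}^i\delta_{[n-j+1:n]},\quad S_0:=0.
\]
The tail function and the estimator of BMNS are
\[
\Delta_n^\circ(x):=\frac1k\sum_{i=1}^{N_n(x)-1}\frac{i}{S_i+i/k}\quad\text{and}\quad\widehat\gamma_1^{\,\circ}:=\int_1^\infty x^{-1}\Delta_n^\circ(x)\,dx.
\]
The term $i/k$ prevents a division by zero. However, if the largest observation is censored, an event whose probability tends to $q$, then the first summand equals $k$. Hence $\widehat\gamma_1^{\,\circ}\ge\log(Z_{n-1:n}/t_n)$ on this event, and this bound tends to infinity. We therefore add one to both counts instead, and define
\begin{equation}\label{delta}
\Delta_n(x):=\frac1k\sum_{i=1}^{N_n(x)}\frac{i}{1+S_{i-1}},\qquad
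\widehat\gamma_1:=\int_1^\infty\frac{\Delta_n(x)}{x}dx=\frac1k\sum_{i=1}^k\frac{i\log(Z_{n-i+1:n}/t_n)}{1+S_{i-1}}.
\end{equation}
For complete data these are exactly the tail empirical function and Hill's (1975) estimator. Proposition \ref{prop} gives the precise relation between $\Delta_n$ and $\Delta_n^\circ$. To centre $\Delta_n$, set
\[
s_n(x):=\frac{\oH(xt_n)}{\oH(t_n)},\qquad s_n^{(i)}(x):=\frac{\oH^{(i)}(xt_n)}{\oH(t_n)},\qquad\psi_n:=\frac{1+ks_n}{1+ks_n^{(1)}},
\]
and $r_n(x):=-\int_x^\infty\psi_n\,ds_n$. We study the processes
\[
T_n(x):=\sqrt k\,(\Delta_n(x)-r_n(x))\quad\text{and}\quad D_n(x):=\sqrt k\,(\Delta_n(x)-p^{-1}x^{-1/\gamma}).
\]

The results are stated in Section \ref{sec2} and proved in Section \ref{sec3}. Section \ref{sec4} discusses their limits. The Appendix contains the auxiliary results, among them the coupling lemma on which the logarithmic rate rests.

\section{\textbf{Main results}}\label{sec2}

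\noindent From now on, $\|\cdot\|_r$ is the conditional $L^r$ norm given $t_n$, and $C$ is an absolute constant that may change from line to line. Suprema in $x$ run over $x\ge1$ with $s_n(x)>0$. In asymptotic statements, $k=k_n\to\infty$ and $k/n\to0$. Given a Brownian bridge $B_n$, let $\beta_n^{(1)}:=B_n(s_n^{(1)})$, $\beta_n^{(0)}:=-B_n(1-s_n^{(0)})$ and
\[
\mathcal G_n(x):=\psi_n(x)\{\beta_n^{(0)}(x)+\beta_n^{(1)}(x)\}+\int_x^\infty\frac{\psi_n^2}{s_n+1/k}\{\beta_n^{(1)}ds_n^{(0)}-\beta_n^{(0)}ds_n^{(1)}\}.
\]
For $1\le m\le k$, the censoring enters our bound only through
\[
p_{n,m}:=\inf_{ks_n(x)\le m}\frac{1+ks_n^{(1)}(x)}{1+ks_n(x)}\quad\text{and}\quad q_{n,m}:=\inf_{ks_n(x)\le m}\frac{1+ks_n^{(0)}(x)}{1+ks_n(x)}.
\]

\begin{theorem}\label{th1}
For all continuous $F$ and $G$ and all $1\le k<n$, there is a Brownian bridge $B_n$, defined on an extension of the probability space and independent of $t_n$, such that, almost surely, for every $m\in[1,k]$,
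\begin{equation}\label{main}
\Big\|\sup_{ks_n(x)\le m}|T_n(x)-\mathcal G_n(x)|\Big\|_2\le C\,\frac{\sqrt{\log(2/q_{n,m})}}{p_{n,m}^2}\,\frac{\log(1+m)}{\sqrt k}.
\end{equation}
\end{theorem}

The choice $m=k$ covers all $x\ge1$. Under \eqref{p}, the limiting form of $\mathcal G_n$ is
\[
\mathcal L_n(s):=\frac{B_n(ps)-B_n(1-qs)}{p}-\frac1{p^2}\int_0^s\frac{qB_n(pu)+pB_n(1-qu)}{u}\,du,\qquad0\le s\le1.
\]
The next theorem shows that the order in \eqref{main} is exact at every diverging scale $m$, and it determines the admissible weights.

\begin{theorem}\label{th2}
Assume only \eqref{p}.

\noindent$(i)$ We have $\sup_x|T_n(x)-\mathcal G_n(x)|=\OP(k^{-1/2}\log k)$ and, for $0<\tau<1/2$,
\[
\sup_x s_n(x)^{-\tau}|T_n(x)-\mathcal G_n(x)|=\OP(k^{\tau-1/2}).
\]

\noindent$(ii)$ There is $c=c(p)>0$ with the following property. Let $\mathcal G_n'$ be any continuous processes, defined on the same space as the data, which are centred Gaussian given $t_n$. If $m=m_n\to\infty$ and $m\le k$, then
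\[
\liminf_{n\to\infty}\PP\Big(\sup_{ks_n(x)\le m}|T_n(x)-\mathcal G_n'(x)|>c\,\frac{\log m}{\sqrt k}\Big)\ge\frac12.
\]
Moreover, for $\tau>0$, the rv $k^{1/2-\tau}\sup_x s_n(x)^{-\tau}|T_n(x)-\mathcal G_n'(x)|$ is bounded away from zero in probability.

\noindent$(iii)$ Let $w$ be positive and non-decreasing on $(0,1]$. Then
\[
\sup_x\frac{|T_n(x)-\mathcal L_n(s_n(x))|}{w(s_n(x))}\toP0
\]
if and only if
\begin{equation}\label{co}
\int_0^1s^{-1}\exp\{-\lambda w^2(s)/s\}\,ds<\infty\quad\text{for every }\lambda>0.
\end{equation}
\end{theorem}

Condition \eqref{co} is the Chibisov--O'Reilly test, familiar for complete data (see Cs\"org\H{o} et al., 1986). We now return to the setting of BMNS. Let $h$ be the quantile of $H$ of order $1-k/n$, $A_2:=\oH^{(1)}/\oH-p$ and $\rho_\nu^*:=(\rho_\nu+1/\gamma)/(1-\nu)$.

\begin{theorem}\label{th3}
Assume \eqref{rv}. Then $\widehat\gamma_1\toP\gamma_1$ and, for every $0\le\tau<1/2$,
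\begin{equation}\label{first}
\sup_{x\ge1}x^{\tau/\gamma}|T_n(x)-\mathcal L_n(x^{-1/\gamma})|\toP0.
\end{equation}
This fails for $\tau=1/2$. Suppose further that $\oH\in2\mathcal{RV}_{(-1/\gamma,\nu)}(A)$, that $\oH^{(1)}\in2\mathcal{RV}_{(-1/\gamma,\nu_1)}(A_1)$, and that $\lambda_n:=\sqrt kA(h)$ and $\lambda_{in}:=\sqrt kA_i(h)$, $i=1,2$, are bounded. Then, for every $0\le\tau<1/2$,
\begin{equation}\label{second}
\sup_{x\ge1}x^{\tau/\gamma}|D_n(x)-\mathcal L_n(x^{-1/\gamma})-\mathcal R_n(x)|\toP0,
\end{equation}
where $\mathcal R_n(x):=p^{-1}x^{-1/\gamma}\{\lambda_n(\rho_\nu+\rho_\nu^*)(x)-\lambda_{1n}\rho_{\nu_1}^*(x)-\lambda_{2n}/p\}$. Moreover,
\[
\sqrt k(\widehat\gamma_1-\gamma_1)-\frac1p\Big\{\frac{3-2\nu}{(1-\nu)^2}\lambda_n-\frac{2-\nu_1}{(1-\nu_1)^2}\lambda_{1n}-\gamma_1\lambda_{2n}\Big\}\toD\mathcal N\Big(0,\frac{(6-5p)\gamma_1^2}{p}\Big).
\]
\end{theorem}

To describe the original statistics, let $L_n:=\max\{0\le i\le k:S_i=0\}$ be the length of the top run of censored observations, and let $J_n(x):=\min\{L_n,(N_n(x)-1)_+\}$.

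\begin{proposition}\label{prop}
Assume \eqref{rv}. Then
\begin{equation}\label{old}
\sup_{x\ge1}\frac{|\Delta_n^\circ(x)-J_n(x)-\Delta_n(x)|}{\log(1+ks_n(x))}=\OP(k^{-1}).
\end{equation}
Furthermore, $\Delta_n^\circ(1)\toD p^{-1}+L$ and $\widehat\gamma_1^{\,\circ}/\log k\toD\gamma L$, where $\PP(L=l)=pq^l$, $l\ge0$.
\end{proposition}

\begin{remark}
Theorems 2.1 and 2.2 of BMNS would give $\Delta_n^\circ(1)\toP p^{-1}$ and $\widehat\gamma_1^{\,\circ}\toP\gamma_1$, so they do not hold as stated. By \eqref{old}, Theorem \ref{th2}$(i)$ and Theorem \ref{th3} apply to their process once $J_n$ is subtracted. The variance factor is then $6-5p$, and not $9-8p$.
\end{remark}

\begin{remark}
The proofs of Theorems \ref{th1} and \ref{th2} use only that the pairs $(Z_j,\delta_j)$ are iid with $H$ continuous, so they allow dependent censoring. Theorem \ref{th1} also covers $p=0$. For instance, if $X$ is Pareto and $Y$ is standard exponential, then $\oH(z)/\oH^{(1)}(z)\sim\gamma_1z\sim-\gamma_1\log\oH(z)$. Thus $1/p_{n,k}=\OP(\log n)$ and $q_{n,k}\toP1$, and the uniform error is $\OP(k^{-1/2}\log^3n)$.
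\end{remark}

Our last result concerns product-limit processes. Let $Q(x):=\overline F(xt_n)/\overline F(t_n)$,
\[
\Lambda_n(x):=\sum_{N_n(x)<i\le k}\frac{\delta_{[n-i+1:n]}}{i}\quad\text{and}\quad\sigma_n^2(x):=-\int_1^xs_n^{-2}\,ds_n^{(1)}.
\]
When $N_n(x)\ge1$, let $Q_n(x)$ be either the Nelson--Aalen ratio $e^{-\Lambda_n(x)}$ or the Kaplan--Meier ratio $\prod_{N_n(x)<i\le k}(1-\delta_{[n-i+1:n]}/i)$. When $N_n(x)=0$, let $Q_n(x):=0$.

\begin{theorem}\label{th4}
In the setting of Theorem \ref{th1}, there is a linear functional $\mathcal W_n$ of $B_n$ which, given $t_n$, is distributed as a Wiener process at time $\sigma_n^2(\cdot)$ and satisfies, for all $m\in[1,k]$,
\begin{equation}\label{na}
\Big\|\sup_{ks_n(x)\ge m}\big|\sqrt k\{\Lambda_n(x)+\log Q(x)\}-\mathcal W_n(x)\big|\Big\|_2\le C\sqrt k\,\frac{\log(1+m)}{m}.
\end{equation}
If \eqref{rv} holds, then for all $a>0$, $\zeta<ap-1/2$ and $0<\kappa<\min(1/2,\,ap-\zeta-1/2)$,
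\begin{equation}\label{pl}
\sup_{x\ge1}x^{\zeta/\gamma}\big|\sqrt k\{Q_n^a(x)-Q^a(x)\}+aQ^a(x)\mathcal W_n(x)\big|=\OP(k^{-\kappa}).
\end{equation}
\end{theorem}

\begin{remark}
Inequality \eqref{na} is a conditional, finite-sample relative of the results of Cs\"org\H{o} (1996). The stochastic part of Theorem 1 in Necir et al. (2026) treats the Nelson--Aalen ratio for $ap>1$, on a truncated range, with the limiting Gaussian process and error $\oP(1)$. Statement \eqref{pl} allows every power, needs no truncation and has a polynomial rate. For $a=1$, it covers all weights up to the critical exponent $p-1/2$ found by Necir (2026b).
\end{remark}

\section{\textbf{Proofs}}\label{sec3}

\subsection{Preliminaries}

We condition on $t_n=t$. The $k$ pairs with $Z_j>t$, relabelled $1,\dots,k$, are then iid with the law of $(Z,\delta)$ given $Z>t$. Hence the rv's $U_j:=k\oH(Z_j)/\oH(t)$ are uniform on $[0,k]$. For $0\le u\le k$, set
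\[
N(u):=\#\{j:U_j\le u\},\quad M(u):=\#\{j:U_j\le u,\ \delta_j=1\},\quad\mu_1(u):=\EE M(u),
\]
and $\mu_0(u):=u-\mu_1(u)$. Then $d\mu_1=\pi\,du$ for some measurable $0\le\pi\le1$. We also write
\[
\tN(u):=N(u)-u,\quad\tM:=M-\mu_1,\quad\psi(u):=\frac{1+u}{1+\mu_1(u)},\quad\widehat\psi:=\frac{1+N}{1+M},
\]
and note that $\psi\ge1$ and $\widehat\psi\ge1$.

We use the uniform representation of Einmahl and Koning (1992), rearranged so that the two tails sit at the two ends of the interval. Let $U_j':=\mu_1(U_j)$ if $\delta_j=1$, and $U_j':=k-\mu_0(U_j)$ otherwise. Since $\mu_0(k)+\mu_1(k)=k$, the $U_j'$ are iid uniform on $[0,k]$, whatever the value of $t$. We draw $B_n$ from the conditional law of the bridge given the point set in Lemma \ref{coupling}. Then $B_n$ is independent of $t_n$, and that lemma applies to
\begin{equation}\label{E}
\begin{gathered}
\Pi_1(y):=\#\{j:U_j'\le y\},\qquad\Pi_0(y):=\#\{j:U_j'\ge k-y\},\\
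b_1(y):=\sqrt kB_n(y/k),\qquad b_0(y):=-b_1(k-y),\qquad\mathcal E_i(y):=\Pi_i(y)-y-b_i(y).
\end{gathered}
\end{equation}
Almost surely, no observation of type $i$ falls in an interval of constancy of its own sub-distribution function. Therefore $M=\Pi_1\circ\mu_1$ and $N-M=\Pi_0\circ\mu_0$, so that
\begin{equation}\label{rep}
\tN-\tM=(b_0+\mathcal E_0)\circ\mu_0\quad\text{and}\quad\tM=(b_1+\mathcal E_1)\circ\mu_1.
\end{equation}
Finally, define
\begin{align*}
V(v)&:=\int_{(0,v]}\widehat\psi(u-)\,dN(u)-\int_0^v\psi(u)\,du,\\
\mathcal K(f_0,f_1)(v)&:=\psi(v)\{f_0(v)+f_1(v)\}+\int_0^v\frac{\psi^2}{1+u}\{\pi f_0-(1-\pi)f_1\}\,du,
\end{align*}
and $\Gamma:=\mathcal K(b_0\circ\mu_0,b_1\circ\mu_1)$. For $v=ks_n(x)$ we have $\mu_i(v)=ks_n^{(i)}(x)$ and $N_n(x)=N(v-)$, whence
\begin{equation}\label{scale}
\sqrt k\,T_n(x)=V(v-)\quad\text{and}\quad\sqrt k\,\mathcal G_n(x)=\Gamma(v).
\end{equation}

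\subsection{Proof of Theorem \ref{th1}}

Put $\Psi:=1/p_{n,m}=\sup_{u\le m}\psi(u)$. As $\Gamma$ is continuous, it suffices by \eqref{scale} to bound $\sup_{v\le m}|V(v)-\Gamma(v)|$.

\subsubsection{Linearization}
We have
\begin{equation}\label{alg}
\widehat\psi-\psi=\frac{\tN-\psi\tM}{1+M}=\frac{\tN-\psi\tM}{1+\mu_1}-(\widehat\psi-\psi)\frac{\tM}{1+\mu_1}.
\end{equation}
Write $V=\int\psi\,d\tN+\int(\widehat\psi-\psi)\,du+\int(\widehat\psi(u-)-\psi(u))\,d\tN$. Integrate the first term by parts, using $\psi'=(1-\psi\pi)/(1+\mu_1)$, and insert \eqref{alg} in the second. This gives
\[
V=\mathcal K(\tN-\tM,\tM)+R_1+R_2,
\]
where
\[
R_1(v):=-\int_0^v(\widehat\psi-\psi)\frac{\tM}{1+\mu_1}\,du,\qquad R_2(v):=\int_{(0,v]}(\widehat\psi(u-)-\psi(u))\,d\tN(u).
\]
By \eqref{alg}, Lemma \ref{binom} and H\"older's inequality, for $u\le m$,
\[
\|\widehat\psi(u)-\psi(u)\|_4\le C\frac{\sqrt{1+u}+\psi\sqrt{1+\mu_1}}{1+\mu_1}\le\frac{C\Psi^{3/2}}{\sqrt{1+u}},\qquad\Big\|\frac{\tM(u)}{1+\mu_1(u)}\Big\|_4\le\frac{C\Psi^{1/2}}{\sqrt{1+u}}.
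\]
Minkowski's inequality yields $\|\sup_{v\le m}|R_1|\|_2\le C\Psi^2\log(1+m)$. Next, apply Lemma \ref{stoch} on each of the $\lceil\log_2(1+m)\rceil$ non-empty intervals $(2^j-1,2^{j+1}-1]\cap(0,m]$. Each contributes at most $C\Psi^{3/2}$, so $\|\sup_{v\le m}|R_2|\|_2\le C\Psi^{3/2}\log(1+m)$.

\subsubsection{Gaussian approximation of the linear term}
By \eqref{rep}, it remains to bound $\mathcal K(\mathcal E_0\circ\mu_0,\mathcal E_1\circ\mu_1)$. Since $\mu_i(u)\le u$, Lemma \ref{coupling}$(i)$ bounds the non-integral part by $C\Psi\log(1+m)$. The integral part consists of two terms of the form treated in Lemma \ref{coupling}$(ii)$, with $\phi=\mu_i$ and $|f|\le\psi^2/(1+u)$. In both, $\Sigma\le\Psi^2\log(1+m)$.

On the set $\{u\le m:2^j\le1+\mu_1(u)<2^{j+1}\}$, we have $|f|\le4^{-j}(1+u)$ and $1+u\le2^{j+1}\Psi$. Hence $\Sigma_0\le2\Psi^2$ for $i=1$. On the corresponding set for $\mu_0$, we have $2^j\le1+u\le2^{j+1}/q_{n,m}$. Hence $\Sigma_0\le\Psi^2\log(2/q_{n,m})$ for $i=0$. Altogether,
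\begin{equation}\label{count}
\Big\|\sup_{v\le m}|V-\Gamma|\Big\|_2\le C\Psi^2\sqrt{\log(2/q_{n,m})}\,\log(1+m),
\end{equation}
which proves \eqref{main}.\hfill$\square$

\subsection{Proof of Theorem \ref{th2}}

From now on $\Psi:=2/p$. By \eqref{p}, with probability tending to one, $t_n$ is such that $\mu_1(u)\ge pu/2$ and $\mu_0(u)\ge qu/2$ on $[0,k]$. We work on this event, on which $\psi\le\Psi$ and $q_{n,m}\ge q/2$.

\subsubsection{Upper bounds}
The unweighted bound is \eqref{main} with $m=k$. Summing \eqref{count} over $m=\min(2^j,k)$ gives
\begin{equation}\label{large}
\sup_{1\le v\le k}v^{-\tau}|V(v)-\Gamma(v)|=\OP(1)\quad\text{for every }\tau>0.
\end{equation}
The smallest point $U_{1:k}$ converges in law to a standard exponential rv, and $\EE N(1)=1$. Hence
\begin{equation}\label{small}
\sup_{0<v\le1}|V(v)|/v\le N(1)^2/U_{1:k}+\Psi=\OP(1).
\end{equation}
Consider the non-decreasing function $\omega(s):=\sup_{0<u\le s}(s/u)^{1/4}\{|B_n(u)|+|B_n(1-u)|\}$. Writing the bridge in terms of a Wiener process, we get from scaling and Fernique's theorem that
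\begin{equation}\label{fern}
\PP(\omega(s)>y\sqrt s)\le Ce^{-y^2/C},\qquad0<s\le1,\ y>0.
\end{equation}
For $u\le ks$ we have $|b_i(\mu_i(u))|\le\sqrt k\,(u/ks)^{1/4}\omega(s)$. Integrating this bound, and arguing likewise for $\mathcal L_n$, we find
\begin{equation}\label{env}
\max\{k^{-1/2}|\Gamma(ks)|,\ |\mathcal L_n(s)|\}\le6\Psi^2\omega(s).
\end{equation}
By \eqref{fern} and \eqref{env}, the mean of $\sup_{v\le1}v^{-\tau}|\Gamma(v)|$ is at most $C\Psi^2\sum_{j\ge0}2^{j(\tau-1/2)}$, which is finite for $\tau<1/2$. Together with \eqref{scale}, \eqref{large} and \eqref{small}, this proves $(i)$.

\subsubsection{Lower bounds}
We look for an overcrowded interval of logarithmic length, in the manner of Erd\H{o}s and R\'enyi (1970). Let $K:=2\Psi+5$, $c:=1/(4+4K\log(2K))$, $d:=c\log m$ and $j:=\lceil Kd\rceil$. Let $\eta_l$ be the number of $U$'s in $(ld,(l+1)d]$, for $1\le l<\lfloor m/d\rfloor$. For large $m$ we have $j\le2Kd\le k$, and so
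\[
\PP(\eta_l\ge Kd)\ge\binom kj\Big(\frac dk\Big)^j\Big(1-\frac dk\Big)^k\ge(2K)^{-2Kd}e^{-2d}=m^{-1/2}.
\]
For multinomial counts, $\PP(\bigcap_l\{\eta_l\le y\})\le\prod_l\PP(\eta_l\le y)$ (Mallows, 1968). Hence $\max_l\eta_l\ge Kd$ with probability tending to one.

Choose $x_l$, depending on $t_n$ only, with $ks_n(x_l)=ld$, and set $Y_l:=\sqrt k\{\mathcal G_n'(x_{l+1})-\mathcal G_n'(x_l)\}$. As $\widehat\psi\ge1$, the increment of $V$ over the $l$th interval is at least $\eta_l-\Psi d$. If the supremum in $(ii)$ is at most $d/\sqrt k$, it follows that $Y_l\ge\eta_l-(\Psi+2)d$ for all $l$. If also $\max_l\eta_l\ge Kd$, then $\max_lY_l+\min_lY_l\ge d>0$. The vector $(Y_l)$ is symmetric given $t_n$, so this last event has probability at most $1/2$. This proves the first claim of $(ii)$.

For the second claim, note that $T_n$ has a jump of size $k^{-1/2}$ at $x=Z_{n:n}/t_n$, where $s_n(x)=U_{1:k}/k$. Since $\mathcal G_n'$ is continuous, the rv in question is at least $U_{1:k}^{-\tau}/2$.

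\subsubsection{Admissible weights}
Because $w$ is monotone, \eqref{co} is equivalent to
\begin{equation}\label{series}
\sum_{j\ge0}\exp\{-\lambda2^jw^2(2^{-j})\}<\infty\quad\text{for every }\lambda>0.
\end{equation}
Assume \eqref{series}. Then $\sqrt s/w(s)\to0$ as $s\downarrow0$. By \eqref{fern} and the Borel--Cantelli lemma along $s=2^{-j}$, also $\omega(s)/w(s)\to0$ almost surely, and the law of $\omega$ does not depend on $n$. From \eqref{large} with $\tau=1/2$, \eqref{small} and \eqref{env}, we get
\[
k^{-1/2}|V(ks-)|+|\mathcal L_n(s)|\le\OP(1)\sqrt s+12\Psi^2\omega(s),\quad\text{uniformly in }s.
\]
Thus the part of the supremum where $s_n(x)\le\epsilon$ is negligible as $n\to\infty$ and then $\epsilon\downarrow0$. Elsewhere $w\ge w(\epsilon)>0$. In view of $(i)$, it remains to show that
\[
\sup_{0\le s\le1}|k^{-1/2}\Gamma(ks)-\mathcal L_n(s)|\toP0.
\]
With $P_i(s):=\mu_i(ks)/k$, the function $k^{-1/2}\Gamma(ks)$ equals
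\[
\psi(ks)\{B_n(P_1(s))-B_n(1-P_0(s))\}-\int_0^s\frac{\psi^2(ku)}{u+1/k}\{B_n(P_1)\,dP_0+B_n(1-P_0)\,dP_1\}.
\]
Since $B_n$ is independent of $t_n$, we may fix its path and let $\oH(t)\to0$ and $k\to\infty$. Then $P_1(s)\to ps$ and $P_0(s)\to qs$ uniformly, and $\psi(ks)\to1/p$ uniformly on $[\epsilon,1]$. On $[\epsilon,1]$, the integrands converge uniformly to continuous limits and the monotone integrators converge uniformly, so the integrals converge uniformly too. By \eqref{env} and its proof, the range $[0,\epsilon]$ contributes at most $12\Psi^2\omega(\epsilon)$. Letting $\epsilon\downarrow0$ proves sufficiency.

For necessity, write $B_n(y)=W(y)-yW(1)$ with $W$ a Wiener process. The processes $W_1(s):=W(ps)$ and $W_0(s):=W(1)-W(1-qs)$ are independent Wiener processes with variances $ps$ and $qs$. Hence $B^*(s):=W_0(s)+W_1(s)-sW(1)$ is a Brownian bridge, $W^*:=(qW_1-pW_0)/\sqrt{pq}$ is a standard Wiener process independent of $B^*$, and
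\begin{equation}\label{indep}
\mathcal L_n(s)=p^{-1}B^*(s)-p^{-3/2}q^{1/2}\int_0^su^{-1}W^*(u)\,du.
\end{equation}
When $s=s_n(x)<U_{1:k}/k$, we have $T_n(x)=-D(s)$, where $D(s):=k^{-1/2}\int_0^{ks}\psi\,du$ depends on $t_n$ only. So the approximation in $(iii)$ implies $\limsup_{s\downarrow0}|\mathcal L_n(s)+D(s)|/w(s)\toP0$. By symmetry, the same holds with $-\mathcal L_n$ in place of $\mathcal L_n$. The rv $\limsup_{s\downarrow0}|\mathcal L_n(s)|/w(s)$ therefore tends to zero in probability. As its law is free of $n$, it vanishes almost surely.

Replacing $W^*$ by $-W^*$ in \eqref{indep} and adding, we obtain $B^*(s)/w(s)\to0$ almost surely. The rv's $B^*(2^{-j})-2B^*(2^{-j-1})$ are independent $\mathcal N(0,2^{-j})$, and they are $o(w(2^{-j}))$. The second Borel--Cantelli lemma and the bound $\PP(|\mathcal N(0,1)|>y)\ge e^{-y^2}/C$ now give \eqref{series}.\hfill$\square$

\subsection{Proof of Theorem \ref{th3}}

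Choose $\tau<\tau'<1/2$. By Proposition \ref{potter}, $s_n(x)\to x^{-1/\gamma}$ uniformly in probability. Also, for some $\epsilon>0$, $x^{\tau/\gamma}s_n(x)^{\tau'}\le2x^{-\epsilon}$ for all $x\ge1$, with probability tending to one. Theorem \ref{th2}$(iii)$ with $w(s)=s^{\tau'}$ gives \eqref{first} with $\mathcal L_n(s_n(x))$ in place of $\mathcal L_n(x^{-1/\gamma})$. The two are interchangeable, by continuity of $\mathcal L_n$ for bounded $x$, and by $\sup_ss^{-\tau'}|\mathcal L_n(s)|=\OP(1)$ for large $x$.

Beyond the largest observation, $|T_n(x)|\le\sqrt k\Psi s_n(x)=o(x^{-1/(2\gamma)})$ as $x\to\infty$. On the other hand, \eqref{indep}, the symmetry of $W^*$ and the law of the iterated logarithm for $B^*$ show that $\limsup_{s\downarrow0}s^{-1/2}|\mathcal L_n(s)|=\infty$ with probability at least $1/2$. So \eqref{first} fails for $\tau=1/2$.

Let $r_n^0(x):=-\int_x^\infty(s_n/s_n^{(1)})\,ds_n$. Since $0\le u/\mu_1(u)-\psi(u)\le\Psi^2/(1+u)$,
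\begin{equation}\label{r0}
0\le\sqrt k\{r_n^0(x)-r_n(x)\}\le\Psi^2k^{-1/2}\log(1+ks_n(x))\le\Psi^2k^{\tau'-1/2}s_n(x)^{\tau'}/\tau'.
\end{equation}
The right side is $\oP(x^{-\tau/\gamma})$ uniformly. By \eqref{p}, $r_n^0=(p^{-1}+\oP(1))s_n$ uniformly, so $\int_1^\infty x^{-1}r_n(x)\,dx\toP\gamma/p=\gamma_1$. By \eqref{first} with $\tau>0$, $\int_1^\infty x^{-1}T_n(x)\,dx=\OP(1)$. Consistency follows.

Now assume the second-order conditions. As $t_n/h\toP1$, we have $A(t_n)/A(h)\toP1$ and $A_1(t_n)/A_1(h)\toP1$. The second-order limits are locally uniform and vanish at $x=1$, so $A_2(t_n)-A_2(h)=\oP(k^{-1/2})$. Proposition \ref{potter} then gives, for any small $\epsilon>0$ and uniformly in $x\ge1$,
\begin{align*}
x^{1/\gamma}s_n(x)&=1+k^{-1/2}\{\lambda_n\rho_\nu(x)+\oP(x^\epsilon)\},\\
p^{-1}x^{1/\gamma}s_n^{(1)}(x)&=1+k^{-1/2}\{\lambda_{1n}\rho_{\nu_1}(x)+\lambda_{2n}/p+\oP(x^\epsilon)\}.
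\end{align*}
Applied to $1/\oH^{(1)}$, it also gives $x^{-1/\gamma}/s_n^{(1)}(x)=p^{-1}+\oP(x^\epsilon)$. Therefore
\[
\sqrt k\Big(\frac{s_n(x)}{s_n^{(1)}(x)}-\frac1p\Big)=\frac1p\{\lambda_n\rho_\nu(x)-\lambda_{1n}\rho_{\nu_1}(x)-\lambda_{2n}/p\}+\oP(x^{2\epsilon}).
\]
Integration by parts and Proposition \ref{potter} show that
\[
-\int_x^\infty\rho_\nu\,ds_n=x^{-1/\gamma}\{\rho_\nu^*(x)+\oP(x^{2\epsilon})\},\qquad-\int_x^\infty y^{2\epsilon}\,ds_n(y)=\OP(x^{3\epsilon-1/\gamma}),
\]
and the first relation holds for $\nu_1$ as well. Since $r_n^0=p^{-1}s_n-\int_x^\infty(s_n/s_n^{(1)}-p^{-1})\,ds_n$, we obtain
\[
\sqrt k\{r_n^0(x)-p^{-1}x^{-1/\gamma}\}=\mathcal R_n(x)+\oP(x^{3\epsilon-1/\gamma}).
\]
With \eqref{first} and \eqref{r0}, this proves \eqref{second}.

Finally, integrate \eqref{second} against $dx/x$, with $\tau>0$. The bias follows from $\int_1^\infty x^{-1-1/\gamma}dx=\gamma$ and $\int_1^\infty x^{-1-1/\gamma}\rho_\nu(x)\,dx=1/(1-\nu)$. By \eqref{indep}, the Gaussian term is
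\[
\gamma\int_0^1\frac{\mathcal L_n(s)}{s}ds=\gamma_1\int_0^1\frac{B^*(s)}{s}ds-\gamma_1\sqrt{\frac qp}\int_0^1\frac{\log^2u}{2}\,dW^*(u).
\]
The two integrals on the right are independent, with variances $1$ and $6$. The total variance is $\gamma_1^2(1+6q/p)=(6-5p)\gamma_1^2/p$.\hfill$\square$

\subsection{Proof of Proposition \ref{prop}}

The linear bounds for the uniform empirical cdf (Shorack and Wellner, 1986, pages 415--416) give
\begin{equation}\label{lin}
\sup_{0<u\le k}\frac{N(u)}u=\OP(1)\quad\text{and}\quad\sup_{0\le u\le k}\frac{1+u}{1+N(u)}=\OP(1),
\end{equation}
and the same holds for $\Pi_1$. As $M=\Pi_1\circ\mu_1$ and $\psi\le\Psi$, it follows that
\[
\Theta:=\max_{1\le i\le k}\frac i{1+S_{i-1}}\le\sup_u\widehat\psi(u)=\OP(1).
\]
Compare the $i$th summand of $k\Delta_n$ with the $(i-1)$th summand of $k\Delta_n^\circ$. If $S_{i-1}=0$, the former equals $i\le\Theta^2/i$, while the latter is absent for $i=1$ and equals $k$ otherwise. These terms $k$ add up to $kJ_n(x)$. If $S:=S_{i-1}\ge1$, both summands lie between $(i-1)/(S+1)$ and $(i-1)/S$, so they differ by at most $2\Theta^2/i$. Thus
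\[
k|\Delta_n^\circ(x)-J_n(x)-\Delta_n(x)|\le4\Theta^2\log(1+N_n(x)),
\]
and \eqref{old} follows from \eqref{lin}.

Conditioning on $Z_{n-l:n}$ gives $\PP(L_n\ge l)=\EE[(\oH^{(0)}/\oH)^l(Z_{n-l:n})]\to q^l$, so $L_n\toD L$. Since $\Delta_n(1)\toP p^{-1}$, the limit of $\Delta_n^\circ(1)$ follows. Integrating \eqref{old}, with $\log(1+v)\le4v^{1/4}$, we get
\[
\widehat\gamma_1^{\,\circ}=\widehat\gamma_1+\sum_{j=1}^{L_n}\log(Z_{n-j:n}/t_n)+\OP(k^{-3/4}).
\]
For fixed $j$, $ks_n(Z_{n-j:n}/t_n)=U_{j+1:k}$ is tight in $(0,\infty)$. Proposition \ref{potter}, applied to $\oH$ and $1/\oH$, then gives $\log(Z_{n-j:n}/t_n)/\log k\toP\gamma$, which completes the proof.\hfill$\square$

\subsection{Proof of Theorem \ref{th4}}

By the independence of $X$ and $Y$, $-\log Q(x)=\int_v^ku^{-1}d\mu_1$ for $v=ks_n(x)$. So $\Lambda_n(x)+\log Q(x)=\mathcal A(v-)$, where
\[
\mathcal A(v):=\int_{(v,k]}\frac{dM(u)}{1+N(u-)}-\int_v^k\frac{d\mu_1(u)}u.
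\]
Let $g(u):=(1+N(u-))^{-1}-u^{-1}$ and
\[
\mathcal K'(f_0,f_1)(v):=\frac{f_1(k)}k-\frac{f_1(v)}v+\int_v^k\frac{(1-\pi)f_1-\pi f_0}{u^2}\,du.
\]
An integration by parts gives
\begin{equation}\label{dec}
\mathcal A(v)=\mathcal K'(\tN-\tM,\tM)(v)+\int_v^k\Big(g+\frac{\tN}{u^2}\Big)d\mu_1+\int_{(v,k]}g\,d\tM.
\end{equation}
The first term equals $\int_{(v,k]}u^{-1}(dM-Nu^{-1}d\mu_1)$. As $v$ decreases, this is the usual hazard martingale, with variance $\int_v^ku^{-2}d\mu_1=\sigma_n^2(x)/k\le1/v$. The Gaussian process $\Gamma':=\mathcal K'(b_0\circ\mu_0,b_1\circ\mu_1)$ has the same covariance, so $\mathcal W_n(x):=\sqrt k\,\Gamma'(ks_n(x))$ has the announced law.

Off the jumps of $N$,
\[
g=-\frac{1+\tN}{u(1+N)}\quad\text{and}\quad g+\frac{\tN}{u^2}=\frac{(1+\tN)^2}{u^2(1+N)}-\frac1{u^2}.
\]
For $u\ge1$, Lemma \ref{binom} gives $\|g\|_4\le Cu^{-3/2}$ and $\|g+\tN/u^2\|_2\le Cu^{-2}$. We apply Minkowski's inequality to the second term of \eqref{dec}, and Lemma \ref{stoch}, on the intervals $(2^jm,2^{j+1}m]\cap(0,k]$, to the third. Their suprema over $v\ge m$ thus have norm at most $C/m$. By \eqref{rep} and Lemma \ref{coupling}$(i)$, replacing the first term by $\Gamma'$ costs at most
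\[
C\sum_{j\ge0}\frac{\log(1+2^{j+1}m)}{2^jm}\le C\,\frac{\log(1+m)}m.
\]
This proves \eqref{na}.

Now put $\theta:=\kappa+1/2$, so that $1/2<\theta<\min(1,ap-\zeta)$. The function $z^{\zeta/\gamma}\overline F(z)^a\oH(z)^{-\theta}$ is regularly varying with negative index. Hence $x^{\zeta/\gamma}Q^a(x)\le2s_n(x)^\theta$ for all $x\ge1$, with probability tending to one. It is therefore enough to prove that, with $v=ks_n(x)$,
\begin{equation}\label{goal}
\sup_xv^\theta\big|(Q_n(x)/Q(x))^a-1+a\Gamma'(v)\big|=\OP(1).
\end{equation}
Doob's inequality gives $\|\sup_{u\ge v}|\Gamma'(u)|\|_2\le2v^{-1/2}$. Summing this bound and \eqref{na} over dyadic ranges, we see that
\[
\sup_{v\ge1}v^\theta|\mathcal A-\Gamma'|,\qquad\sup_{v\ge1}v^{\theta/2}|\Gamma'|\qquad\text{and}\qquad\sup_{v\le1}v^\theta|\Gamma'|
\]
are all $\OP(1)$. For $v>U_{1:k}$ we have $Q_n/Q=\exp\{-\mathcal A(v-)-\varepsilon(v)\}$. Here $\varepsilon=0$ in the Nelson--Aalen case, while in the Kaplan--Meier case $0\le\varepsilon(v)\le1/N(v-)=\OP(1)/(1+v)$, by \eqref{lin}. A second-order Taylor expansion of the exponential gives \eqref{goal} on $v>v_0:=\max(1,U_{1:k})$.

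On $v\le v_0$, both $v^\theta$ and $v^\theta|\Gamma'(v)|$ are uniformly $\OP(1)$. So is $Q_n/Q$, because it vanishes for $v\le U_{1:k}$ and is at most $e^{-\mathcal A(1)}/U_{1:k}$ for $U_{1:k}<v\le1$. This proves \eqref{goal}.\hfill$\square$

\section{\textbf{Concluding notes}}\label{sec4}

\noindent Once the top run of censored observations is accounted for, the tail process of BMNS admits the same weights and the same approximation rates as the uniform empirical process, for every $0<p<1$. The rates refer to Gaussian processes with the finite-threshold covariance, and we claim none for the passage from $\mathcal G_n$ to $\mathcal L_n$. We do not claim that the dependence of \eqref{main} on $p_{n,m}$ and $q_{n,m}$ is optimal. Our lower bounds concern $T_n$ and not the product-limit processes. Finally, the asymptotic variance of $\widehat\gamma_1$ is $6-5p$ times that of the adapted Hill estimator of Einmahl et al. (2008). The gain of this work thus lies in the approximation of the processes rather than in the efficiency of this estimator.

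\section{\textbf{Appendix}}

\noindent We first recall the uniform inequalities of regular variation (de Haan and Ferreira, 2006, Proposition B.1.10 and page 161), in the form used above.

\begin{proposition}\label{potter}
Let $\epsilon>0$. If $f\in\mathcal{RV}_{(\alpha)}$, then $|f(tx)/f(t)-x^\alpha|\le\epsilon x^{\alpha+\epsilon}$ for all large $t$ and all $x\ge1$. If $f\in2\mathcal{RV}_{(-1/\gamma,\nu)}(A)$, then likewise
\[
|x^{1/\gamma}f(tx)/f(t)-1-A(t)\rho_\nu(x)|\le\epsilon|A(t)|x^\epsilon.
\]
\end{proposition}

\begin{lemma}\label{binom}
If $\xi$ is binomial with mean $\lambda$, then $\|\xi-\lambda\|_8\le C\sqrt{1+\lambda}$ and $\|(1+\xi)^{-1}\|_8\le C/(1+\lambda)$.
\end{lemma}

\begin{proof}
The first bound follows from Rosenthal's inequality, and the second from Chernoff's bound $\PP(\xi\le\lambda/2)\le e^{-\lambda/8}$.
\end{proof}

\begin{lemma}\label{stoch}
Let $(u_0,u_1]\subset(0,k]$ have length at most $\ell$, where $\ell\ge1$. Let $g$ be bounded on this interval and predictable for the filtration of $(N,M)$, with $\|g(u)\|_4\le c$ there. Then, for $\widetilde K=\tN$ or $\tM$,
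\[
\Big\|\sup_{u_0\le v\le u_1}\Big|\int_{(u_0,v]}g\,d\widetilde K\Big|\Big\|_2\le Cc\sqrt\ell.
\]
\end{lemma}

\begin{proof}
Let $\eta(u):=\tN(u-)/(k-u)$. The intensities of $N$ and $M$ are $1-\eta$ and $\pi(1-\eta)$. Hence $d\widetilde K$ is a martingale increment plus a drift of absolute value at most $|\eta|\,du$. The rv $k-N(u)$ is binomial with mean $y:=k-u$, so $\EE\tN(u)^4\le y+3y^2$. It follows that $\|\eta(u)\|_4\le C(y^{-3/4}+y^{-1/2})$ and $\int_{u_0}^{u_1}\|\eta\|_4\,du\le C\sqrt\ell$. The drift therefore contributes at most $Cc\sqrt\ell$. By Doob's inequality, the squared norm of the martingale part is at most $4\int_{u_0}^{u_1}\EE[g^2(1-\eta)]\,du\le Cc^2\ell$.
\end{proof}

The last lemma uses the dyadic construction of Koml\'os et al. (1975). Part $(i)$ is the moment form of the inequality of Mason and van Zwet (1987). We prove it because we need it for the same coupling as part $(ii)$. Inserted in $\mathcal K$, it would give only $\log^2(1+m)$. Part $(ii)$ saves one logarithm through the orthogonality of the dyadic errors. The idea of expanding test functions along the construction goes back to Koltchinskii (1994) and Rio (1994).

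\begin{lemma}\label{coupling}
For every $k\ge1$, one can couple $k$ independent uniform points on $[0,k]$ with a Brownian bridge so that the processes $\mathcal E_i$, $i=0,1$, of \eqref{E} have the following properties for every $m\in[1,k]$.

\noindent$(i)$ $\|\sup_{y\le m}|\mathcal E_i(y)|\|_2\le C\log(1+m)$.

\noindent$(ii)$ Let $\phi:[0,m]\to[0,m]$ be measurable and $f$ be integrable on $[0,m]$, both non-random. Put
\[
\Sigma:=\int_0^m|f|\,du,\qquad\Sigma_0:=\sup_{j\ge0}\int_0^m|f|\,\mathbf 1\{2^j\le1+\phi<2^{j+1}\}\,du.
\]
Then
\[
\Big\|\sup_{v\le m}\Big|\int_0^vf(u)\mathcal E_i(\phi(u))\,du\Big|\Big\|_2\le C\big\{\Sigma+\sqrt{\Sigma_0\Sigma\log(1+m)}\big\}.
\]
\end{lemma}

\begin{proof}
\emph{Construction.} Let $I$ range over the dyadic intervals $(lk2^{-j},(l+1)k2^{-j}]$ of $(0,k]$, and let $I^-$ be the left half of $I$. Let $\chi_I$ be the tent function supported by $I$ with value one at its midpoint. Take independent standard normal rv's $\xi_I$, with cdf $\Phi$. By L\'evy's construction, $b_1:=\frac12\sum_I|I|^{1/2}\xi_I\chi_I$ is a Brownian bridge on $[0,k]$.

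Put $n_{(0,k]}:=k$. Recursively, let $n_{I^-}$ be the quantile of order $\Phi(\xi_I)$ of the binomial $(n_I,1/2)$ law, and assign $n_I-n_{I^-}$ to the right half. The family $(n_I)$ has the law of the counts of $k$ independent uniform points, and so it determines such a point set. The construction is invariant in law under reflection, so we treat only $\mathcal E:=\mathcal E_1$.

Tusn\'ady's lemma (Bretagnolle and Massart, 1989; see also Massart, 2002) states that
\[
|n_{I^-}-n_I/2|\le1+\tfrac12\sqrt{n_I}\,|\xi_I|,\qquad|n_{I^-}-n_I/2-\tfrac12\sqrt{n_I}\,\xi_I|\le1+\xi_I^2/8.
\]
Set $e_I:=n_{I^-}-n_I/2-\frac12|I|^{1/2}\xi_I$ and $d_I:=|\sqrt{n_I}-\sqrt{|I|}|$. Since $n_I$ depends only on the $\xi$'s of the strict ancestors of $I$, the $e_I$, listed level by level, are martingale differences. If $I'$ is a half of $I$, the first inequality gives
\[
d_{I'}\le d_I/\sqrt2+|\sqrt{n_{I'}}-\sqrt{n_I/2}|\le d_I/\sqrt2+\sqrt2(1+|\xi_I|).
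\]
The second gives $|e_I|\le1+\xi_I^2/8+d_I|\xi_I|/2$. Consider a chain $(0,k]=I_0\supset I_1\supset\cdots$ of successive halves. As $d_{I_0}=0$, iteration and the Cauchy--Schwarz inequality yield
\begin{equation}\label{chain}
|e_{I_j}|\le C\sum_{l\le j}2^{-(j-l)/2}(1+\xi_{I_l}^2),\quad\text{and in particular}\quad\|e_I\|_4\le C.
\end{equation}

\emph{Decomposition.} Call cells the dyadic intervals with length in $(1/2,1]$. At most $2m+1$ cells meet $(0,m]$. The linear interpolation of $\mathcal E$ between the endpoints of the cells is $\sum_{|I|>1}e_I\chi_I$. Write
\[
\mathcal E=\sum_{|I|>m}e_I\chi_I+\sum_{1<|I|\le m}e_I\chi_I+\mathcal E^{(3)}=:\mathcal E^{(1)}+\mathcal E^{(2)}+\mathcal E^{(3)}.
\]
On $[0,m]$, only intervals starting at zero contribute to $\mathcal E^{(1)}$, and for them $\chi_I\le2m/|I|$. Hence $\|\sup_{y\le m}|\mathcal E^{(1)}|\|_2\le C$. On a cell $I$, $|\mathcal E^{(3)}|$ is at most $n_I$ plus the largest distance between $b_1$ and its chord. Since $|I|\le1$, we get $\EE\exp(\sup_I|\mathcal E^{(3)}|)\le C$. The sum $\mathcal E^{(2)}$ involves at most $\ell:=1+\log_2m$ levels.

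\emph{Proof of $(i)$.} By \eqref{chain}, on a given cell $|\mathcal E^{(2)}|\le C\sum_lw_l(1+\xi_{I_l}^2)$, where the $I_l$ are the ancestors of the cell and the non-random weights satisfy $0\le w_l\le4$ and $\sum_lw_l\le4\ell$. Moreover,
\[
\EE\exp\Big(\sum_lw_l\xi_{I_l}^2/16\Big)=\prod_l(1-w_l/8)^{-1/2}\le e^{\ell/2}.
\]
If $r$ non-negative rv's $Y_j$ satisfy $\EE e^{Y_j}\le K$, a union bound gives $\|\max_jY_j\|_2\le C\log(2rK)$. Applying this over the cells, to $\mathcal E^{(2)}$ and to $\mathcal E^{(3)}$, proves $(i)$.

\emph{Proof of $(ii)$.} At each point of $[0,m]$, $\mathcal E^{(1)}+\mathcal E^{(3)}$ has $L^2$ norm at most $C$. Its contribution is thus at most $C\Sigma$. Let $\mathcal X(v):=\int_0^vf\,\mathcal E^{(2)}(\phi)\,du$. For $v'<v$,
\[
\mathcal X(v)-\mathcal X(v')=\sum_{1<|I|\le m}c_Ie_I,\qquad c_I:=\int_{v'}^vf\,\chi_I(\phi)\,du.
\]
We claim that $|c_I|\le16\Sigma_0$. If $I=(y,y']$ with $y>0$, then $y'\le2y$. So $\{\phi\in I\}$ is covered by two of the sets defining $\Sigma_0$, and $|c_I|\le2\Sigma_0$. If $I=(0,y]$, then $y>1$ and $\chi_I(z)\le2z/y$, so $|c_I|\le\Sigma_0\sum_{2^j\le2y}2^{j+2}/y\le16\Sigma_0$.

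Within one level the intervals are disjoint, so the $|c_I|$ of that level add up to at most $\int_{v'}^v|f|$. The inequalities of Burkholder and Minkowski, together with \eqref{chain}, give
\[
\|\mathcal X(v)-\mathcal X(v')\|_4^2\le C\sum_Ic_I^2\le C\Sigma_0\,\ell\int_{v'}^v|f|\,du.
\]
Take nested partitions of $[0,m]$ into $2^j$ intervals of equal $|f|$-mass. The largest increment of $\mathcal X$ in the $j$th partition has $L^4$ norm at most $C2^{j/4}(\Sigma_0\ell\Sigma2^{-j})^{1/2}$. These bounds are summable in $j$, and $\mathcal X(v)$ is a continuous function of $\int_0^v|f|$. Hence $\|\sup_{v\le m}|\mathcal X|\|_4\le C(\Sigma_0\Sigma\ell)^{1/2}$, which proves $(ii)$.
\end{proof}

\section*{\textbf{References}}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Beirlant, J., Worms, J. and Worms, R. (2019). Estimation of the extreme value index in a censorship framework: asymptotic and finite sample behavior. \emph{J. Statist. Plann. Inference} 202, 31--56.

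Bladt, M. and {\O}hlenschl{\ae}ger, C. (2024). Censored and extreme losses: functional convergence and applications to tail goodness-of-fit. arXiv:2408.05862.

Bladt, M. and Rodionov, I. (2023). Censored extreme value estimation. arXiv:2312.10499.

Brahimi, B., Meraghni, D. and Necir, A. (2015). Gaussian approximation to the extreme value index estimator of a heavy-tailed distribution under random censoring. \emph{Math. Methods Statist.} 24, 266--279.

Brahimi, B., Meraghni, D., Necir, A. and Soltane, L. (2018). Tail empirical process and weighted extreme value index estimator for randomly right-censored data. arXiv:1801.00572.

Bretagnolle, J. and Massart, P. (1989). Hungarian constructions from the nonasymptotic viewpoint. \emph{Ann. Probab.} 17, 239--256.

Cs\"org\H{o}, M., Cs\"org\H{o}, S., Horv\'ath, L. and Mason, D.M. (1986). Weighted empirical and quantile processes. \emph{Ann. Probab.} 14, 31--85.

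Cs\"org\H{o}, S. (1996). Universal Gaussian approximations under random censorship. \emph{Ann. Statist.} 24, 2744--2778.

Einmahl, J.H.J., Fils-Villetard, A. and Guillou, A. (2008). Statistics of extremes under random censoring. \emph{Bernoulli} 14, 207--227.

Einmahl, J.H.J. and Koning, A.J. (1992). Limit theorems for a general weighted process under random censoring. \emph{Canad. J. Statist.} 20, 77--89.

Erd\H{o}s, P. and R\'enyi, A. (1970). On a new law of large numbers. \emph{J. Analyse Math.} 23, 103--111.

de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction.} Springer.

Hill, B.M. (1975). A simple general approach to inference about the tail of a distribution. \emph{Ann. Statist.} 3, 1163--1174.

Koltchinskii, V.I. (1994). Komlos--Major--Tusnady approximation for the general empirical process and Haar expansions of classes of functions. \emph{J. Theoret. Probab.} 7, 73--118.

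Koml\'os, J., Major, P. and Tusn\'ady, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} 32, 111--131.

Major, P. and Rejt\H{o}, L. (1988). Strong embedding of the estimator of the distribution function under random censorship. \emph{Ann. Statist.} 16, 1113--1132.

Mallows, C.L. (1968). An inequality involving multinomial probabilities. \emph{Biometrika} 55, 422--424.

Mason, D.M. and van Zwet, W.R. (1987). A refinement of the KMT inequality for the uniform empirical process. \emph{Ann. Probab.} 15, 871--884.

Massart, P. (2002). Tusnady's lemma, 24 years later. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 38, 991--1007.

Meraghni, D., Necir, A. and Soltane, L. (2025). Nelson--Aalen tail product-limit process and extreme value index estimation under random censorship. \emph{Sankhy\=a A.}

Necir, A. (2026a). Weighted Gaussian approximations for increments of the uniform empirical and quantile processes: fixed-endpoint extensions to the finite-count scale. arXiv:2606.28222.

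Necir, A. (2026b). Trimmed multivariate tail product-limit processes under random right censoring. arXiv:2612.32991.

Necir, A., Guesmia, N.E. and Meraghni, D. (2026). Weighted and truncated tail index estimation under random censoring: a unified full-range framework. arXiv:2605.13650.

Rio, E. (1994). Local invariance principles and their application to density estimation. \emph{Probab. Theory Related Fields} 98, 21--45.

Shorack, G.R. and Wellner, J.A. (1986). \emph{Empirical Processes with Applications to Statistics.} Wiley.

Worms, J. and Worms, R. (2014). New estimators of the extreme value index under random right censoring, for heavy-tailed distributions. \emph{Extremes} 17, 337--358.

\endgroup
\end{document}
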